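# Bipartite Ranking Fairness under Several Metrics at Once: What an Ordering Adjustment Can and Cannot Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordering adjustment is a post-processing approach to fair bipartite ranking that keeps the order inside each protected group and changes only how the groups are interleaved. Its known guarantees treat one fairness metric at a time, although a ranking is usually audited with several. We determine which metrics a single adjustment can always satisfy together, assuming that no group's ROC curve falls below the diagonal. For six metrics from the literature, we list all compatible subsets for every number of groups. In the family generated by xAUC and the two equality gaps, any two metrics can be satisfied exactly between all pairs of groups, however many groups there are. Three independent ones can always be satisfied if and only if there are two groups. The entire cross-ROC curves can always be made to coincide for two groups, but not for three. When the ROC curves are concave, every compatible set of supervised metrics can be met with all within-group and cross-group AUCs at least as large as under the best equalized-odds post-processing.

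## 1 Introduction

Risk scores decide who is treated first, who receives credit and who is detained. Fairness audits of such scores report several metrics, so a basic question is whether those metrics can hold together. For classification, the best-known answers are negative [8], [9]. Even equalized odds generally requires randomization that lowers every group to the lower envelope of the groups' ROC curves [7].

Ranking has its own metrics, which compare random pairs of individuals from different groups. They include xAUC and the xROC curve [2], pairwise ranking fairness (PRF) [3], the positive and negative equality gaps [4], and unsupervised ranking fairness (URF) [1], [5].

Cui *et al.* [1] proposed to control such metrics by adjusting the cross-group ordering directly. Their algorithm `xOrder` makes one chosen disparity between two groups small. They also observed that dominance among several groups need not be transitive, and that their adjustment brings the two xROC curves close together in experiments. This leaves open how much fairness a cross-group ordering can deliver. With $K$ groups, a pairwise metric imposes $K(K-1)/2$ equations on a single list.

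We answer this question as follows.

- We classify the compatible subsets of the six metrics above for every $K$ (Theorem 1).
- For the whole family generated by xAUC and the equality gaps, we show that three independent metrics are compatible for two groups, and exactly two for any larger number (Theorem 2).
- For concave ROC curves, we show that each compatible supervised set can be met without any AUC falling below its equalized-odds value (Theorem 3).
- For two groups, we show that URF and xAUC can always be met together exactly when the base rates do not lie on opposite sides of $1/2$ (Proposition 3).

Section 2 reviews earlier work. Section 3 formulates the problem and states the theorems. Section 4 gives the constructions and Section 5 the obstructions. Section 6 treats distribution shift and sampling error, and Section 7 concludes. The main proofs are in the Appendix.

## 2 Related Works

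**Algorithmic fairness.** Kleinberg *et al.* [8] and Chouldechova [9] showed that calibration-type conditions conflict with balanced errors when base rates differ. Kim *et al.* [10] study such conflicts systematically for confusion-matrix metrics. Hardt *et al.* [7] characterize the classifiers with equalized odds that can be derived from a given score. These results do not concern pairwise comparisons.

**Ranking fairness.** The closest work is [1], from which we take the notion of a cross-group ordering and the pairwise treatment of multiple groups. Kallus and Zhou [2] reduce the xAUC disparity with a parametric monotone map. They also show that matching true positive rates leaves an xAUC disparity equal to the gap between the within-group AUCs. Liu *et al.* [11] use partial optimal transport for the same metric. Narasimhan *et al.* [5] and Vogel *et al.* [6] train under pairwise constraints. The latter organize AUC-based constraints into a linear family, and point out that these constraints are averages which need not give parity at a chosen threshold. We know of no published result that determines which of these metrics an order-preserving adjustment can satisfy jointly.

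**Tools.** We use the Poincaré–Miranda theorem [12], iterative square roots [13], Birnbaum's peakedness order [15] and the Riemann mapping theorem [16]. Composing two reflections of a plane curve is a device from John's work on hyperbolic equations [14].

## 3 The Compatibility Problem

### 3.1 Notations

There are $K\ge2$ groups, and group $a$ has base rate $\pi_a\in(0,1)$. Let $S^a$, $S^a_1$ and $S^a_0$ be the scores of a random member, a random positive and a random negative of $a$. Let $S_0$ be the score of a random negative of the whole population. Compared scores are drawn independently. All score distributions are continuous, which can be arranged by breaking ties at random beforehand.

Write $x$ and $y$ for the false and true positive rates, and put
$$u=(x+y)/2,\qquad v=y-x .$$
The ROC curve of $a$ is a graph $v=f_a(u)$, where $f_a$ is 2-Lipschitz on $[0,1]$ and vanishes at both ends. Every such function occurs, and $\mathrm{AUC}(a)=\frac12+\int_0^1f_a$.

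**Assumption.** Throughout, $f_a\ge0$ for all $a$.

The ROC curve is concave exactly when $f_a$ is concave, as happens when the score is calibrated within the group. A *chance* group has $f_a=0$. A *perfect* group has $f_a=\Lambda$, where $\Lambda(u)=2\min(u,1-u)$.

### 3.2 Metrics for Two Protected Groups

**Definition 1.** A metric is *satisfied* for groups $a,b$ if its equation below holds.

| Metric | Equation |
|---|---|
| URF [1], [5] | $\Pr[S^a>S^b]=\Pr[S^b>S^a]$ |
| xAUC [2] | $\Pr[S^a_1>S^b_0]=\Pr[S^b_1>S^a_0]$ |
| PRF [3] | $\Pr[S^a_1>S_0]=\Pr[S^b_1>S_0]$ |
| PEG, the positive equality gap [4] | $\Pr[S^a_1>S^b_1]=\Pr[S^b_1>S^a_1]$ |
| NEG, the negative equality gap [4] | $\Pr[S^a_0>S^b_0]=\Pr[S^b_0>S^a_0]$ |
| xROC [2] | $\mathrm{xROC}(a,b)=\mathrm{xROC}(b,a)$ |

Here $\mathrm{xROC}(a,b)$ is the curve $\{(\Pr[S_0^b>\theta],\Pr[S_1^a>\theta]):\theta\in[-\infty,\infty]\}$. The area under it is $\mathrm{xAUC}(a,b)=\Pr[S^a_1>S^b_0]$, so xROC implies xAUC. We compare the curves as sets, as the plots in [1] do. Equality threshold by threshold is equalized odds, which monotone maps cannot generally achieve [2].

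Let $D_\times$, $D_1$ and $D_0$ be the left side minus the right side in the equations for xAUC, PEG and NEG.

**Definition 2.** A *cross-group metric* is an equation $c_0D_0+c_\times D_\times+c_1D_1=0$ with fixed nonnegative coefficients, not all zero.

These metrics belong to the linear family of [6]. If all groups have base rate $\pi$, then URF is the cross-group metric with coefficients $((1-\pi)^2,\,2\pi(1-\pi),\,\pi^2)$.

### 3.3 Metrics for Multiple Protected Groups

As in [1], the disparity of $K$ groups is the largest disparity of a pair. A metric is therefore satisfied when it is satisfied for all pairs.

### 3.4 Problem Formulation

**Definition 3.** A *cross-group ordering*, or ordering for short, is a tuple of continuous nondecreasing surjections $u_a:I\to[0,1]$. Here $I$ is a compact interval, possibly $[-\infty,\infty]$. We write
$$v_a=f_a(u_a),\qquad x_a=u_a-v_a/2,\qquad y_a=u_a+v_a/2 .$$

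The parameter $t\in I$ is the position in the merged list, counted from the top. We also call it time. The values $y_a(t)$ and $x_a(t)$ are the fractions of the positives and negatives of $a$ placed by time $t$. An individual whose score has ROC coordinate $u$ is placed at $\min\{t:u_a(t)\ge u\}$, so no label is needed at prediction time.

This is the population version of the orderings in [1], and it covers all strictly increasing group-wise rescorings. With the notation $[p,q]=\int_Ip\,dq$, we have $\mathrm{xAUC}(a,b)=[y_a,x_b]$, and similarly for the other comparisons.

**Definition 4.** A set of metrics is *compatible for $K$ groups* if every population with $K$ groups has one ordering that satisfies all of them.

**Theorem 1.** *A set of metrics from Definition 1 is compatible if and only if it is contained in one of the sets in the corresponding column.*

| $K=2$ | every $K\ge3$ |
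|---|---|
| {xAUC, PEG, NEG} | {xAUC, PEG}, {xAUC, NEG}, {PEG, NEG} |
| {URF, PEG}, {URF, NEG} | {URF, PEG}, {URF, NEG} |
| {PRF, PEG} | {PRF, PEG} |
| {xAUC, xROC} | |

**Theorem 2.** *Any two cross-group metrics are compatible for every $K$. Three linearly independent ones are compatible if and only if $K=2$.*

In particular, URF and xAUC can be met together for any number of groups with a common base rate.

**Theorem 3.** *Suppose all ROC curves are concave. Each set in Theorem 1 that does not contain URF is satisfied by an ordering with*
$$\mathrm{xAUC}(a,b)\ \ge\ \frac12+\int_0^1\min(f_a,f_b)\qquad\text{for all }a,b. \tag{1}$$

For comparison, take any post-processing of these scores, randomized or not, that has equalized odds at all thresholds. Its common ROC curve lies below every group's curve [7]. All its within-group and cross-group AUCs are therefore at most $\frac12+\int\min_cf_c$. The ordering of Theorem 3 is at least as good in every entry, and it leaves the within-group AUCs intact.

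The bound (1) is tight for identical curves. Pooling two such groups with equal weights gives a ROC curve below their common concave curve, so the two xAUCs average at most the common AUC. URF must be excluded from Theorem 3: for two perfect groups with base rates $0.9$ and $0.1$, (1) gives $\Pr[S^a>S^b]\ge0.81$.

## 4 Algorithms

Call $f_a$ *regular* if it is piecewise linear, is positive on $(0,1)$, and has slopes in $(-2,2)$. The ROC curve is then the graph $y=R_a(x)$ of a piecewise linear homeomorphism with $R_a(x)>x$ on $(0,1)$. Several constructions are described for regular curves. Lemma 1 in the Appendix extends their conclusions to all curves.

### 4.1 Fair Ranking with Two Protected Groups

For an ordering of $a$ and $b$, define
$$E=[u_a,u_b]-\tfrac12,\quad P=[v_a,u_b],\quad Q=[v_b,u_a],\quad W=[v_a,v_b].$$
Integration by parts gives, for real $c$ and $c'$,
$$[u_a+cv_a,\ u_b+c'v_b]=\tfrac12+E+cP-c'Q+cc'W. \tag{2}$$
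The choices $c=\frac12$, $c=-\frac12$ and $c=\pi_a-\frac12$ describe the positives, the negatives and all members of $a$. Hence
$$D_\times=2E-\tfrac12W,\qquad D_1=2E+\tfrac12W+(P-Q),\qquad D_0=2E+\tfrac12W-(P-Q). \tag{3}$$
So xAUC, PEG and NEG hold together exactly when
$$E=0,\qquad W=0,\qquad P=Q. \tag{4}$$
In that case both xAUCs equal $\frac12+P$.

**Proposition 1.** *For two groups, some ordering with at most five blocks, in the pattern $a\,b\,a\,b\,a$, satisfies (4). If both curves are concave, some ordering satisfies (4) and (1).*

For smooth, strictly concave curves, the proof also identifies the most accurate ordering satisfying (4). Wherever both lists are in progress, the slope of one ROC curve is a fractional-linear function of the slope of the other.

To match the entire xROC curves, we instead set $x_b=\varphi(x_a)$, where $\varphi\circ\varphi=R_b^{-1}\circ R_a$.

**Proposition 2.** *For two groups, concave or not, some ordering satisfies xROC and (1).*

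Whether URF can be added to xAUC depends on the base rates.

**Proposition 3.** *Fix $\pi_a$ and $\pi_b$. URF and xAUC can be satisfied together for every pair of ROC curves if and only if $(\pi_a-\frac12)(\pi_b-\frac12)\ge0$. URF, PEG and NEG can be satisfied together for every pair if and only if $\pi_a=\pi_b$.*

Propositions 1–3 are proved in Appendix B.

### 4.2 Fair Ranking with Multiple Protected Groups

If two independent continuous random variables are symmetric about the same point, each exceeds the other with probability $1/2$. We can therefore meet one metric for all pairs by giving all groups a common center of symmetry. This fixes one half of each group's placement in terms of the other half. The remaining freedom is enough for a second metric. The next two algorithms process each group separately.

**Algorithm 1 (two reflections).** *Input:* a regular ROC curve. *Output:* a parametrization $\gamma(t)=(x(t),y(t))$, $t\in\mathbb R$.

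1. Let $\sigma_x$ send the point of the curve with abscissa $x$ to the one with abscissa $1-x$. Define $\sigma_y$ in the same way for ordinates.
2. For $t\in[-1,1]$, let $\gamma(t)$ be the point of the curve on the ray from $(\frac12,\frac12)$ in direction $(t-1,t+1)$.
3. Extend by $\gamma(2-t)=\sigma_x\gamma(t)$ and $\gamma(-2-t)=\sigma_y\gamma(t)$.

**Algorithm 2 (symmetric flow).** The input and output are as above.

1. Put $V(y)=y-R^{-1}(y)$ and $w(r)=\frac12\big(V(\frac12+r)+V(\frac12-r)\big)$ for $|r|\le\frac12$.
2. Solve $r'=w(r)$ with $r(0)=0$.
3. Set $y=\frac12+r$ and $x=R^{-1}(y)$.

**Proposition 4.** *The following hold for every $K$.*

*(a) Algorithm 1 satisfies PEG and NEG. With $m=\pi_ay+(1-\pi_a)x$, it satisfies URF and PEG when applied to the curves $(m,y)$, and URF and NEG when applied to the curves $(x,m)$.*

*(b) Algorithm 2 satisfies xAUC and PEG. Its mirror image satisfies xAUC and NEG.*

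*(c) Matching true positive rates, as in [2], satisfies PRF and PEG.*

*For concave curves, the orderings above that do not involve URF also satisfy (1).*

A general pair of cross-group metrics needs a further idea. We enclose a plane region using each group's ROC curve and parametrize all the boundaries by Riemann maps of the same disk. Cauchy's theorem then supplies the fairness equations for all pairs at once.

**Proposition 5.** *Any two cross-group metrics are compatible for every $K$.*

Propositions 4 and 5 are proved in Appendix C.

## 5 Incompatible Metrics

**Proposition 6.** *For every $K\ge2$, PRF is incompatible with each of URF, xAUC and NEG, and xROC is incompatible with each of PEG and NEG.*

**Proposition 7.** *(a) There are three ROC curves for which no ordering satisfies xAUC, PEG and NEG. There are also four concave curves with this property.*

*(b) There are three concave ROC curves for which no ordering satisfies xROC.*

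Both propositions are proved in Appendix D. We can now assemble the theorems.

*Proof of Theorems 1–3.* Propositions 1, 2 and 4 give the listed compatible sets and Theorem 3.

Every metric except PRF depends only on the two groups being compared. Counterexamples that do not involve PRF therefore persist when groups are added. Propositions 3 and 6, together with the fact that xROC implies xAUC, exclude eight of the fifteen pairs of metrics. The other seven are the pairs contained in the sets listed for $K=2$.

The only larger sets all of whose pairs survive are {URF, PEG, NEG} and {xAUC, PEG, NEG}. Proposition 3 excludes the first. For $K\ge3$, Proposition 7 excludes the second and every set containing xROC. This proves Theorem 1.

Three independent cross-group metrics are equivalent to $D_0=D_\times=D_1=0$. Theorem 2 thus follows from Propositions 1, 5 and 7(a). ∎

All the counterexamples are concave except the first one in Proposition 7(a). So for $K\ne3$, Theorems 1 and 2 remain true when only concave curves are allowed. Whether three concave curves can always satisfy xAUC, PEG and NEG is not settled here.

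## 6 Robustness Discussion

### 6.1 Distribution Shifts

Suppose a strictly increasing group-wise rescoring satisfies a set of metrics from Definition 1. Let each distribution function of $S^a_0$ and $S^a_1$ change by at most $\varepsilon$, with the group and label proportions fixed. Then all $x_a$ and $y_a$ change by at most $\varepsilon$.

By inequality (5) in the Appendix, every comparison probability changes by at most $2\varepsilon$. Each scalar equation in the set therefore still holds up to $4\varepsilon$, for any $K$. Equal xROC curves stay within Hausdorff distance $2\varepsilon$ in the maximum norm.

### 6.2 Finite Training Samples

Suppose the proportions are known and there are at least $n$ independent samples for each group and label. Approximate each empirical distribution function within $1/n$ by a continuous, strictly increasing one, denoted $\hat F^a_0$ or $\hat F^a_1$. Replace $\hat F^a_1$ by $\min(\hat F^a_1,\hat F^a_0)$, so that the estimated population satisfies our assumption. This does not increase the largest error, because the true distributions satisfy the assumption too.

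An empirical distribution function has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$ [17]. An ordering designed for the estimated population therefore obeys the bounds of Section 6.1, with probability at least $1-\delta$, for
$$\varepsilon=\sqrt{\frac{\ln(4K/\delta)}{2n}}+\frac1n .$$

## 7 Conclusion

Without changing any within-group order, two groups can satisfy all cross-group metrics at once, or have identical xROC curves. A third group removes both guarantees, but any two cross-group metrics remain attainable for arbitrarily many groups. When a method fails on a compatible set, the cause lies in the method or in estimation error. For every other set there are populations on which all ordering adjustments fail.

## Appendix A: Compactness

All functions in brackets are continuous and of bounded variation. Integration by parts gives $[p,q]+[q,p]=1$ if both run from $0$ to $1$, and $[p,q]=-[q,p]$ if one vanishes at both ends. If $q$ and $\tilde q$ agree at both ends, it also gives
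$$|[p,q]-[\tilde p,\tilde q]|\le\|p-\tilde p\|_\infty\operatorname{Var}(q)+\|q-\tilde q\|_\infty\operatorname{Var}(\tilde p), \tag{5}$$
where $\operatorname{Var}$ is total variation.

**Lemma 1.** *Let $f_a^n\to f_a$ uniformly, with bounded Lipschitz constants. Any sequence of orderings for the curves $f_a^n$ has, after reparametrization, a subsequence converging uniformly to an ordering for the curves $f_a$. Along it, the brackets converge and the xROC curves converge in Hausdorff distance.*

*Proof.* Use $\frac1K\sum_au_a$ as time. This changes no bracket or curve and makes each $u_a$ $K$-Lipschitz on $[0,1]$. Apply the Arzelà–Ascoli theorem and (5). ∎

Every $f_a$ is a uniform limit of regular functions $(1-2\epsilon)\bar f+\epsilon\min(u,1-u)$, where $\bar f$ is a piecewise linear interpolant of $f_a$. These are concave when $f_a$ is. All the metrics and the bound (1) pass to limits by Lemma 1. So we may assume regular curves in existence proofs.

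## Appendix B: Two Protected Groups

### B.1 Proof of Proposition 1: five blocks

For $p,q\in[0,\frac12]$ put $s=q/(p+q)$, with $s=0$ if $p=q=0$. List $a$ until $u_a=\frac12-p$, then $b$ until $u_b=s$, then $a$ until $u_a=\frac12+q$, then the rest of $b$, then the rest of $a$. This gives $E=-sp+(1-s)q=0$ and
$$P=sf_a(\tfrac12-p)+(1-s)f_a(\tfrac12+q),\qquad Q=(p+q)f_b(s),$$
$$W=f_b(s)\big(f_a(\tfrac12-p)-f_a(\tfrac12+q)\big).$$
So (4) holds at any common zero of $F_1=f_a(\frac12-p)-Q$ and $F_2=f_a(\frac12+q)-Q$.

The function $Q$ is continuous on the square, is nonnegative, and vanishes when $pq=0$. Hence $F_1\ge0$ on the side $p=0$ and $F_1\le0$ on the side $p=\frac12$. The same holds for $F_2$ and $q$. The Poincaré–Miranda theorem [12] says that two continuous functions with these boundary signs have a common zero. ∎

### B.2 Proof of Proposition 1: the utility bound

Let $f$ and $g$ be continuously differentiable, strictly concave curves. Put
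$$\mathcal A=\{(u,v):0\le u\le1,\ 0\le v\le f(u)\}.$$
The *relaxed problem for $(f,g)$* maximizes $\int_0^1V\,dt$ over measurable maps $(U,V):[0,1]\to\mathcal A$ subject to
$$\int U\,dt=\tfrac12,\qquad\int Vg'\,dt=0,\qquad\int(V+Ug')\,dt=0. \tag{6}$$

Take an ordering for $(f_a,f_b)=(f,g)$ and read $(u_a,v_a)$ as a function of $t=u_b$. This function is defined except at countably many $t$. Conditions (4) become (6), and the objective is $P$. Conversely, a feasible pair with $U$ nondecreasing and $V=f(U)$ gives an ordering satisfying (4), by filling in the jumps of $U$.

**Lemma 2.** *If the relaxed problem has a feasible point of positive value, its optimum is attained by an ordering.*

*Proof.* As $(U,V)$ varies, the three integrals in (6) and the objective range over a convex subset of $\mathbb R^4$. This set is compact by weak-\* compactness. So an optimal $(U,V)$ exists, and its image is a boundary point.

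Take a nonzero supporting functional there. For almost every $t$, the point $(U(t),V(t))$ maximizes $p(t)u+q(t)v$ over $\mathcal A$. Here $p$ and $q$ are affine functions of $g'(t)$, not both identically zero. We ignore null sets from now on.

The function $g'$ is strictly decreasing with integral zero, and $\int V>0$. Chebyshev's integral inequality and (6) give two facts.

- (i) $U$ is not nonincreasing, because $\int Ug'<0$.
- (ii) If $V$ is monotone, then it is a positive constant.

Suppose $p\equiv0$. Then $V=\max f$ where $q>0$, and $V=0$ where $q<0$. By (ii), $q>0$ throughout. So $U$ is constant, contrary to (i).

Therefore $p$ has at most one zero. Away from it the maximizer is unique and satisfies $V=f(U)$. Where $q\le0$, it is $(1,0)$ if $p>0$ and $(0,0)$ if $p<0$. The interval $T=\{t\in(0,1):q>0\}$ is nonempty because $\int V>0$. On $T$, the value $U$ is a nondecreasing function of $p/q$, and $p/q$ is monotone in $t$. If $T=(0,1)$, then $U$ is monotone.

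Otherwise $q$ changes sign at an endpoint $t_0\in(0,1)$ of $T$. Suppose $p$ has no zero in $T$. Then $U$ stays on one side of the peak of $f$ on $T$, and $|p/q|$ is constant or increases to infinity toward $t_0$. So $V$ is nonincreasing toward $t_0$ and vanishes beyond it. This contradicts (ii).

Hence the zero of $p$ lies in $T$. Then $p$ has one sign near and beyond $t_0$, and $|p/q|\to\infty$ at $t_0$. So $U$ equals the same endpoint, $0$ or $1$, near and beyond $t_0$. Again $U$ is monotone on $(0,1)$. In both cases (i) shows that $U$ is nondecreasing. ∎

Where $0<U<1$, we have $f'(U)=-p/q$. This is the fractional-linear relation mentioned in Section 4.1.

Now let $h\le\min(f,g)$ be a third continuously differentiable, strictly concave curve. The pair $(t,h(t))$ is feasible for $(g,h)$ and has value $\int h>0$. Lemma 2 gives an ordering of $g$ and $h$ that satisfies (4) with $P=Q\ge\int h$.

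Conditions (4) are symmetric in the two groups. Read the position of the $h$-group as a function of the $u$-coordinate of the $g$-group. Since $h\le f$, this is a feasible point for $(f,g)$ of value at least $\int h$. A second application of Lemma 2 gives an ordering of $f$ and $g$ that satisfies (4) with $P\ge\int h$.

For general concave curves, apply the operator $F\mapsto(1-\frac1n)B_nF+\frac1nu(1-u)$ to $f_a$, $f_b$ and $\min(f_a,f_b)$. Here $B_n$ is the Bernstein operator, which preserves order, concavity, endpoint values and Lipschitz bounds. The results are admissible choices of $f$, $g$ and $h$. Letting $n\to\infty$ in Lemma 1 gives (4) and (1). ∎

### B.3 Proof of Proposition 2

Assume regular curves and put $G=R_b^{-1}\circ R_a$. We recall the classical construction of a square root [13]. On each component of $\{x:G(x)\ne x\}$, the map $G$ is conjugate to a translation of $\mathbb R$. Let $\varphi$ be half of this translation, and let $\varphi$ fix the fixed points of $G$. Then $\varphi$ is an increasing homeomorphism with $\varphi\circ\varphi=G$, and $\varphi(x)$ lies between $x$ and $G(x)$.

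Set $x_a(t)=t$ and $x_b(t)=\varphi(t)$. The two xROC curves are the graphs of $R_a\circ\varphi^{-1}$ and $R_b\circ\varphi$, which are equal. This function lies between $R_b$ and $R_a$, which gives (1). ∎

### B.4 Proof of Proposition 3

Put $c_a=\pi_a-\frac12$ and $c_b=\pi_b-\frac12$. By (2), URF reads
$$E+c_aP-c_bQ+c_ac_bW=0. \tag{7}$$

*Sufficiency.* If $c_ac_b>0$, apply B.1 to the curves $|c_a|f_a$ and $|c_b|f_b$. For the original curves, the same ordering has $E=W=0$ and $c_aP=c_bQ$. If $c_a=0$, place all of $b$ where $u_a=\frac12$, so that $E=W=Q=0$. The case $c_b=0$ is symmetric. In each case (3) and (7) give xAUC and URF. If $\pi_a=\pi_b$, then (4) gives URF, PEG and NEG.

*Necessity.* Take $f_a=f_b=\epsilon\Lambda$, so that $W=O(\epsilon^2)$.

- If $c_ac_b<0$ and xAUC and URF hold, then (3) gives $E=O(\epsilon^2)$. Since $P,Q\ge0$, (7) gives $P,Q=O(\epsilon^2)$.
- If $c_a\ne c_b$ and PEG, NEG and URF hold, then (3) gives $P=Q$ and $E=O(\epsilon^2)$. Again (7) gives $P,Q=O(\epsilon^2)$.

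If such orderings existed for all small $\epsilon$, Lemma 1 would give an ordering with $[u_b,u_a]=\frac12$ and $[\Lambda(u_a),u_b]=[\Lambda(u_b),u_a]=0$. The first zero makes $u_b$ constant on $\{0<u_a<1\}$, and the constant must be $\frac12$. Then $[\Lambda(u_b),u_a]=1$, a contradiction. ∎

## Appendix C: Multiple Protected Groups

All curves in this appendix are regular.

### C.1 Proof of Proposition 4

The *mirror* map $(x,y,t)\mapsto(1-y,1-x,-t)$ reverses the list and swaps the labels. It exchanges PEG with NEG and $\mathrm{xAUC}(a,b)$ with $\mathrm{xAUC}(b,a)$. It replaces $f(u)$ by $f(1-u)$.

Call $y$ *symmetric about* $t_0$ if $y(t_0+t)+y(t_0-t)=1$ for all $t$. Let $V_b$ and $w_b$ be the functions of Algorithm 2 for group $b$.

**Lemma 3.** *Let $y_a$, $y_b$ and $y_c$ be symmetric about $t_0$. Then*
$$[y_a,x_b]=\tfrac12+\int w_b(y_b-\tfrac12)\,dy_a. \tag{8}$$
*If $f_b$ is concave and $|y_a-\frac12|\ge|y_c-\frac12|$ everywhere, then $[y_a,x_b]\ge[y_c,x_b]$.*

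*Proof.* Symmetry gives $[y_a,y_b]=\frac12$, so $[y_a,x_b]=\frac12+[v_b,y_a]$. The measure $dy_a$ is symmetric about $t_0$. We may therefore replace $v_b$ by its even part about $t_0$, which gives (8).

If $f_b$ is concave, then so is $V_b$, and $w_b$ is even and concave. The integrand in (8) is then a nonincreasing function of $|t-t_0|$. By hypothesis, $|t-t_0|$ is stochastically smaller under $dy_a$ than under $dy_c$. ∎

To prove (1) for a concave pair $a,b$, we add a virtual group $*$ with $f_*=\min(f_a,f_b)$ and apply the same algorithm to it. The right side of (1) is $[y_*,x_*]$.

**Part (a).** On the ROC curve without its endpoints, $\sigma_y$ and $\sigma_x$ are order-reversing involutions. Their fixed points are $\gamma(-1)$ and $\gamma(1)$, in this order, because the curve lies above the diagonal. Between these points the ratio $(y-\frac12)/(\frac12-x)$ increases strictly from $0$ to $\infty$. So step 2 parametrizes this arc homeomorphically.

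Put $\tau=\sigma_x\sigma_y$. If $\sigma_y(x,y)=(x',1-y)$, then $x'<1-y$. Thus $\tau(x,y)$ has abscissa $1-x'>y>x$. So $\tau$ moves every point forward, and every orbit tends to the two ends of the curve.

The rule $\gamma(2-t)=\sigma_x\gamma(t)$ defines $\gamma$ on $[-1,3]$, with $\gamma(3)=\tau\gamma(-1)$. The rule $\gamma(t+4)=\tau\gamma(t)$ extends it to an increasing homeomorphism from $\mathbb R$ onto the open curve. Since $\sigma_x\tau=\tau^{-1}\sigma_x=\sigma_y$, both identities in step 3 hold for all $t$.

Thus every $y_a$ is symmetric about $-1$ and every $x_a$ is symmetric about $1$, which gives PEG and NEG. The curves $(m,y)$ and $(x,m)$ are regular too. For them the same construction makes the overall score distributions symmetric about a common point, which gives the statements about URF.

For the utility bound, we claim that $R_a\ge R_*$ implies
$$|x_a-\tfrac12|\ge|x_*-\tfrac12|,\qquad|y_a-\tfrac12|\ge|y_*-\tfrac12|. \tag{9}$$
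On $[-1,1]$ this holds because each ray meets the higher curve no earlier. Suppose it holds for $|t|\le2k+1$.

- For $t\in(2k+1,2k+3]$, reflection about $1$ gives $x_a\ge x_*\ge\frac12$. Then $y_a=R_a(x_a)\ge y_*\ge\frac12$.
- For $t\in[-2k-3,-2k-1)$, reflection about $-1$ gives $y_a\le y_*\le\frac12$. Then $x_a=R_a^{-1}(y_a)\le x_*\le\frac12$.

So (9) holds everywhere, and likewise for $b$. Lemma 3 and its mirror image give $[y_a,x_b]\ge[y_*,x_b]\ge[y_*,x_*]$.

**Part (b).** The function $w_a$ is even, Lipschitz, positive on $(-\frac12,\frac12)$ and zero at the ends. So $r_a$ is an odd increasing bijection from $\mathbb R$ onto $(-\frac12,\frac12)$, which gives PEG. By (8),
$$[y_a,x_b]=\tfrac12+\int_{\mathbb R}r_a'\,r_b'\,dt .$$
This is symmetric in $a$ and $b$, which gives xAUC.

Since $w_a\ge w_*$, we have $|r_a|\ge|r_*|$, and likewise for $b$. In the concave case, Lemma 3 gives $[y_a,x_b]\ge[y_*,x_b]=[y_b,x_*]\ge[y_*,x_*]$.

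**Part (c).** If $y_a(t)=t$ for all $a$, the positives of all groups have the same score distribution. So PEG and PRF hold, and $\mathrm{xAUC}(a,b)=\mathrm{AUC}(b)$, which implies (1). ∎

### C.2 Proof of Proposition 5

We use the following classical facts [16, Chapters 2 and 6]. A conformal map $\Phi$ from the unit disk onto the interior of a simple polygon extends to a homeomorphism of the closures. One may prescribe the images of three boundary points in the same cyclic order, or of one interior point and one boundary point. The boundary function is absolutely continuous and $\Phi'$ lies in the Hardy space $H^1$. Cauchy's theorem therefore gives, for any two such maps,
$$\oint_{|z|=1}\Phi_a\,d\Phi_b=0. \tag{10}$$

**Step 1: metrics as quadratic forms.** Put $A(p,q)=[p,q]-[q,p]$. For a real or complex linear form $\ell$ on $\mathbb R^2$, write $\ell_a=\ell(x_a-\frac12,y_a-\frac12)$. The rule
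$$D(\ell k)=\tfrac12\big(A(\ell_a,k_b)+A(k_a,\ell_b)\big)$$
defines a linear functional on quadratic forms, with $D(x^2)=D_0$, $D(xy)=D_\times$ and $D(y^2)=D_1$.

We may assume that the two metrics are independent. We must make $D$ vanish, for all pairs $a,b$, on a plane $\Pi$ of real quadratic forms spanned by two forms with nonnegative coefficients.

Write $\Pi$ as the kernel of a real linear functional $L$. The nonzero binary quadratic form $\ell\mapsto L(\ell^2)$ has two non-real roots, two real roots, or a double root. Accordingly, $\Pi$ is spanned by one of
$$\{\operatorname{Re}\ell^2,\operatorname{Im}\ell^2\},\qquad\{\ell^2,k^2\},\qquad\{\ell^2,\ell k\}.$$
In the first case $\ell:\mathbb R^2\to\mathbb C$ is a real-linear isomorphism. In the other two, $\ell$ and $k$ are real and independent.

**Step 2: the first case.** Center the ROC curve of $a$ at $(\frac12,\frac12)$. Together with its negative, it forms a simple polygon that is symmetric about the interior point $0$. Apply $\ell$, and let $\Phi_a$ be the Riemann map onto the interior of the result, with $\Phi_a(0)=0$ and $\Phi_a(1)=\ell(-\frac12,-\frac12)$.

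The Riemann map $-\Phi_a(-z)$ has the same value and derivative at $0$ as $\Phi_a$, so $\Phi_a$ is odd. Thus one half-circle from $1$ to $-1$ parametrizes the ROC curve. By orientation, it is the same half-circle for every group, and we use it as time.

Oddness makes the two halves of (10) equal, so $[\ell_a,\ell_b]=0$ for all $a,b$. Hence $D(\ell^2)=0$, and $D$ vanishes on $\Pi$.

**Step 3: folding in the other cases.** We first show that $\Pi$ contains $r^2$ for some $r=\theta y+(1-\theta)x$ with $\theta\in[0,1]$.

If this failed in the second case, we could take $\ell=x-sy$ and $k=x-s'y$ with $s,s'>0$. Every form $c_0x^2+c_\times xy+c_1y^2$ in $\Pi$ would then satisfy
$$ss'c_0+\tfrac12(s+s')c_\times+c_1=0 .$$
If it failed in the third case, the same equation would hold with $s'=s$. Either way, $\Pi$ would contain no nonzero form with nonnegative coefficients, a contradiction.

So $\Pi$ is spanned by $r^2$ and $\lambda rv+\mu v^2$, where we may take $\lambda\ge0$. Along each centered ROC curve, $r$ increases strictly from $-\frac12$ to $\frac12$. Split $v$, as a function of $r$, into its even part $\eta$ and its odd part $\zeta$. Put $\xi=\lambda r+2\mu\zeta$.

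We will choose $r_a(t)$ for $t\in[0,1]$ and extend it to an odd function on $[-1,1]$. The form $A$ vanishes on two functions of the same parity. If $p$ is even and zero at the ends and $q$ is odd, then $A(p,q)=4\int_0^1p\,dq$. Hence $D(r^2)=0$ and
$$D(\lambda rv+\mu v^2)=2\int_0^1\eta_a\,d\xi_b-2\int_0^1\eta_b\,d\xi_a. \tag{11}$$

**Step 4: making (11) vanish.** As $r$ runs over $[0,\frac12]$, the point $(\xi_a,\eta_a)$ traces a polygonal path. It starts with $\xi_a=0$, ends at $(\lambda/2,0)$, and has $\eta_a>0$ before its end.

Suppose one group advances while all the others wait, and its net change in $\xi$ is zero. This contributes nothing to any integral $\int\eta_a\,d\xi_b$ with $a\ne b$. We use this observation twice.

First, let each group in turn advance to its last zero of $\xi$. If $\lambda=0$, we are done. Otherwise each remaining path runs from the positive $\eta$-axis to the positive $\xi$-axis through the open first quadrant.

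Second, after subdivision, each remaining path is a walk in a finite plane graph. Erase its closed loops and constant pieces to obtain a simple arc. The erased pieces can be reinserted one at a time without affecting (11). So it suffices to parametrize the simple arcs.

Each arc and two segments of the axes bound a simple polygon. Let $\Phi_a=\xi_a+i\eta_a$ be its Riemann map, sending three fixed points of the circle to the origin, the end of the arc and the start of the arc. These are in counterclockwise order for every $a$. The imaginary part of (10), after integration by parts, is
$$\oint\eta_a\,d\xi_b=\oint\eta_b\,d\xi_a .$$
On one of the three circular arcs all $\eta_a$ vanish, and on another all $\xi_a$ vanish. So the equality holds on the third arc alone. Using that arc, reversed, as time makes (11) vanish for all pairs. ∎

## Appendix D: Counterexamples

### D.1 Proof of Proposition 6

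Let $a$ be a perfect group with $\pi_a=\frac12$ that contains half of all negatives. Let every other group $b$ be a chance group, so that $x_b=y_b$. Let $z$ be the average of these $x_b$, weighted by their shares of negatives.

The PRF value of $a$ is $\frac12+\frac12[y_a,z]$. The same weighted average of the other PRF values is $\frac12[z,x_a]+\frac14$. So PRF forces
$$[y_a,z]+[x_a,z]=\tfrac12 .$$
Each of xAUC and URF makes this sum equal to $1$. NEG makes it at least $1$, because $y_a\ge x_a$.

Now suppose xROC holds for $a$ and a chance group $b$. At a time when $(x_a,y_a)=(0,1)$, let $s=x_b=y_b$. The common xROC curve contains $(s,1)$ and $(0,s)$. The area under it is thus at least $s^2+1-s\ge\frac34$. This area equals both $[y_a,y_b]$ and $[x_b,x_a]$, so PEG and NEG fail. ∎

### D.2 Proof of Proposition 7(a)

**Aligning the medians.** Fix finitely many nonnegative Lipschitz functions $f_a$ that vanish at $0$ and $1$. Suppose that, for all small $\epsilon$, the curves $\epsilon f_a$ together with one perfect group $c$ admit an ordering satisfying (4) for all pairs. We derive a contradiction for two choices of the $f_a$.

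Conditions (4) between the groups other than $c$ do not depend on $\epsilon$. The condition $P=Q$ for $c$ and $a$ gives $[\Lambda(u_c),u_a]=O(\epsilon)$. Pass to a limit by Lemma 1. Each $u_a$ is then constant on $\{0<u_c<1\}$, and $E=0$ makes this constant $\frac12$.

We thus obtain an ordering that satisfies (4) with $v_a=f_a(u_a)$, and in which all $u_a$ equal $\frac12$ at one time. This time divides the list into an upper and a lower half.

Let $p$ and $q$ be nondecreasing from $0$ to $1$ and equal to $\frac12$ at that time. Integrating over the two halves gives
$$[\Lambda(p),\Lambda(q)]=4[p,q]-2. \tag{12}$$
If also $[p,q]=\frac12$, then
$$[\Lambda(p),q]=4\int_{\rm upper}p\,dq. \tag{13}$$

We will use the following observation.

($\dagger$) *If $f_a(\frac12)>0$, the upper half of $a$ cannot entirely precede the upper half of another group $b$.*

Indeed, the upper half would contribute $\frac14$ to $[u_a,u_b]=\frac12$. The lower half would contribute only $\frac14$, which forces $u_a=\frac12$ whenever $b$ advances. Then $P=f_a(\frac12)>0$ and $Q=-[u_a,v_b]=0$, contrary to (4).

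**Three groups.** Take piecewise linear homeomorphisms $\varphi,\psi$ of $[0,1]$ that fix $0,\frac12,1$ and satisfy $\psi(u)<u<\varphi(u)$ elsewhere. Put $f_a=\Lambda\circ\varphi$ and $f_b=\Lambda\circ\psi$. By $W=0$ and (12), $[\varphi(u_a),\psi(u_b)]=\frac12$. Subtracting $[u_a,u_b]=\frac12$ gives
$$\int\big(\varphi(u_a)-u_a\big)\,d\psi(u_b)+\int\big(u_b-\psi(u_b)\big)\,du_a=0 .$$
Both terms are nonnegative, so both vanish. The path $(u_a,u_b)$ therefore avoids the open square $(0,\frac12)^2$. So one group's upper half entirely precedes the other's, contradicting ($\dagger$).

**Four concave groups.** Let $F(u)=\min(6u,2-2u)$. This function exceeds $\Lambda$ on $(0,\frac12)$ and equals $\Lambda$ elsewhere. Take $f_b=\Lambda$, and $f_j=jF$ for $j=1,2$.

For the pair $(j,b)$, the conditions $E=W=0$ and (12) give $\int_{\rm upper}(F-\Lambda)(u_j)\,du_b=0$. So $u_b$ has a constant value $s_j$ while $0<u_j<\frac12$. By (13), $P=j(1-2s_j)$ and $Q=2s_j$. Hence $s_1=\frac14$ and $s_2=\frac13$. The upper half of group 1 thus entirely precedes that of group 2, contradicting ($\dagger$). ∎

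### D.3 Proof of Proposition 7(b)

Equality of xROC curves is unaffected by one increasing change of coordinate applied to all false positive rates and another applied to all true positive rates. From now on, write $x$ for the logit of the false positive rate, and $y$ for the logit of the true positive rate minus $1$. Put
$$J=(0,4)\cup(21,25)\cup(42,46).$$
Then $J+9\mathbb Z=\mathbb R$, and the components of $J$ are more than $9$ apart. Let $G$ be smooth, with $G(x)>x$ on $J$ and $G(x)=x$ off $J$. Define three ROC curves by
$$y_1=x_1+9,\qquad y_2=G(x_2),\qquad y_3=x_3=:z .$$
In the original coordinates, curves 1 and 3 have negative second derivative. If $G$ is close enough to the identity in $C^2$, curve 2 is increasing and concave as well. Suppose an ordering satisfies xROC.

**The positions of the groups.** Consider a pair with $R_a\ge R_b$. At any time, the points $(x_b,y_a)$ and $(x_a,y_b)$ lie on one monotone curve. So $x_b-x_a$ and $y_a-y_b$ cannot have opposite signs. But $x_a>x_b$ would imply $y_a>y_b$, and $y_b>y_a$ would imply $x_b>x_a$. Hence $x_a\le x_b$ and $y_b\le y_a$. In particular,
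$$x_1\le z\le x_1+9,\qquad x_2\le z\le G(x_2).$$

We restrict attention to times when $z$ is finite. If $z\notin J$, then $x_2=y_2=z$. If $z\in J$, then $x_2<y_2$. The xROC conditions for the pairs $(1,3)$ and $(1,2)$ give two curves
$$C=\{(z,y_1)\}=\{(x_1,z)\},\qquad C'=\{(x_2,y_1)\}=\{(x_1,y_2)\}.$$

**A forbidden band.** Let $N$ be the countable set of values that $x_1$ takes at more than one time. Consider a time with $z\in J$ and $x_1\notin N$. At least one of the following holds.

- *$z<y_2$.* The only point of $C'$ with abscissa $x_1$ is $(x_1,y_2)$, so $(x_1,z)\in C\setminus C'$. The first descriptions of $C$ and $C'$ show that every point of $C$ with abscissa outside $J$ lies on $C'$. Hence $x_1\in J$.
- *$x_2<z$.* The only point of $C'$ with ordinate $y_1$ is $(x_2,y_1)$, so $(z,y_1)\in C\setminus C'$. The second descriptions show that every point of $C$ with ordinate outside $J$ lies on $C'$. Hence $y_1\in J$.

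Both $x_1$ and $y_1$ are within $9$ of $z$, so one of them lies in the same component of $J$ as $z$. Therefore $z-x_1\notin[4,5]$.

The two descriptions of $C$ also show that $T(\alpha,\beta)=(\beta,\alpha+9)$ maps $C$ onto itself. So $C$ is invariant under $T^2$, which is translation by $(9,9)$. Since $J+9\mathbb Z=\mathbb R$, we conclude that
$$\beta-\alpha\notin[4,5]\qquad\text{for all }(\alpha,\beta)\in C\text{ with }\alpha\notin N+9\mathbb Z. \tag{14}$$

**The contradiction.** The map $T$ moves points forward along $C$ and changes $d=\beta-\alpha$ into $9-d$. Starting from any point covered by (14), we find a point with $d>5$ followed by one with $d<4$. Between them lies an arc on which $d$ goes from $5$ to $4$ while staying in $[4,5]$. Since $\beta$ is nondecreasing, $\alpha$ increases by at least $1$ along this arc. It therefore takes uncountably many values there, contradicting (14). ∎
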